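# The Limits of Adaptation to Unknown Covariance in Marginal Partially Linear Models for Longitudinal/Clustered Data

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We determine how efficiently a fixed contrast of regression coefficients can be estimated when the within-cluster covariances are unknown and may differ between clusters. We assume the identity link, $n$ independent clusters of bounded size, covariance eigenvalues bounded away from zero and infinity, a regular design, and a nonparametric part close to a given spline space. Risk is the worst case over means and over error distributions with the given covariances. The main result concerns arbitrary estimators. For large $R$ and $n$, every estimator has a list of at most $\exp(Cn/R^2)$ working covariances such that, at every true covariance, a spline GEE estimator from the list matches its risk under errors bounded by $R$, to any prescribed accuracy. The same holds for one-sided tests. Conversely, the data can search lists whose logarithmic size has this order. Letting $R\to\infty$ after $n\to\infty$ gives the exact minimax efficiency for every covariance model. In particular, the information bound is uniformly attainable for all $R$ if and only if the optimal weight vectors have metric entropy $o(n)$ at every scale.

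Key words: clustered data, complete class, generalized estimating equations (GEE), metric entropy, moment restrictions, partially linear models, semiparametric efficiency.

Running Heading: Adaptation to Unknown Covariance

## 1 Introduction

A marginal model for longitudinal/clustered data specifies the mean of the response and leaves the rest of its distribution free. It is usually fitted by generalized estimating equations (GEE) with a working covariance (Liang & Zeger, 1986). For partially linear models, efficient use of the within-cluster correlation was studied by Lin & Carroll (2001) and Wang *et al.* (2005).

Huang *et al.* (2007) derived the information bound from conditional moment restrictions alone. Unlike Chamberlain (1987), they allowed each cluster its own distribution. Their spline GEE estimator attains the bound when the covariance is correctly specified up to a finite-dimensional parameter, and they pointed out how hard such a specification is.

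Much is known about sufficient conditions for dispensing with it. Carroll (1982) and Robinson (1987) estimated variance functions nonparametrically. Li (2011) and Cheng *et al.* (2016) did so for longitudinal covariance functions. Cragg (1992) and Young & Shah (2024) chose weights from a possibly misspecified family by minimizing the sandwich variance. See Chaudhuri (2026) and Zhou & Zhang (2026) for recent work on estimated weights. These results analyze particular ways of weighting. They do not characterize the covariance models in which the bound can be reached, or the best performance of an arbitrary estimator when it cannot.

This paper answers both questions, for the identity link, bounded cluster sizes, well-conditioned covariances and regular designs. We show that any estimator, however nonlinear or biased, is matched in worst-case risk by a short list of spline GEE estimators. One list serves all true covariances simultaneously. If the errors may be as large as $R$, the logarithm of its length is of order at most $n/R^2$. Lists of this order can also be searched from the data. As the restriction on the tails is removed, the statistical problem therefore becomes a deterministic covering problem. This yields the exact minimax efficiency for an arbitrary covariance model, and a necessary and sufficient condition for attaining the information bound.

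The main contribution is the converse, Theorems 1 and 2. The matching construction, Theorem 3, uses the known sandwich criterion and standard concentration inequalities.

Three earlier lines of work are close to the converse. Klaassen (1987) showed, for iid data, that an efficient estimator yields a consistent estimator of its influence function. Our result also covers inefficient and irregular estimators, and it counts the weight vectors they can use. Hansen (2022) and Lei & Wooldridge (2022) studied Gauss–Markov theorems for nonlinear estimators, but required exact unbiasedness. Bickel & Klaassen (1986) and Pfanzagl (1993) compared incidental nuisance parameters with randomly drawn ones. Here the covariances of different clusters may be linked in any way.

Section 2 gives the model and Section 3 the estimators. The results are stated in Section 4 and applied in Section 5. Section 6 concludes, and the Appendix contains the proofs.

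## 2 The Model

There are $n$ independent clusters, and cluster $i$ has $m_i$ observations. We condition on the covariates throughout and assume
$$Y_i=X_i\beta+\theta(T_i)+e_i,\qquad E(e_i)=0,\qquad \operatorname{var}(e_i)=\Sigma_i. \tag{1}$$
Here $X_i$ has rows $X_{ij}^t$, $\beta\in\mathbb R^p$, and $\theta(T_i)$ has entries $\theta(T_{ij})$. The target is $c^t\beta$ for a fixed $c\ne0$.

Symbols without the index $i$ are stacked over clusters. The Euclidean norm is written $|x_i|$ for one block and $\|x\|$ for a stacked vector, and $\|x\|_\Sigma^2=x^t\Sigma x$. For matrices, $\|\cdot\|$ is the operator norm. For a fixed $\kappa>1$, put
$$\mathcal K=\{\operatorname{diag}(\Sigma_1,\dots,\Sigma_n): I\le\Sigma_i\le\kappa I\}.$$
The lower bound $I$ only fixes the unit of measurement. A *covariance model* is any sequence of nonempty sets $\mathcal S_n\subset\mathcal K$. It may depend on the covariates and on the cluster labels.

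Let $\mathbb G_n$ be a spline space of dimension $K_n$. Fix $r>2$ and a sequence $d_n\to0$. For $\Sigma\in\mathcal K$ and $R\ge1$, define two sets of distributions satisfying (1).

* In $\mathcal P^-(\Sigma,R)$, we have $\theta\in\mathbb G_n$, $\|X\beta+\theta(T)\|\le R$, and $|e_i|\le R$ almost surely.
* In $\mathcal P^+(\Sigma,R)$, $\beta$ is arbitrary, $\inf_{g\in\mathbb G_n}\|\theta(T)-g(T)\|\le d_n$, and $E|e_i|^r\le m\kappa R^{r-2}$, where $m$ bounds the cluster sizes.

Clearly $\mathcal P^-\subset\mathcal P^+$. For an estimator $\tilde b$ of $c^t\beta$, let
$$\mathcal R_R^\pm(\tilde b,\Sigma)=\sup_{\mathcal P^\pm(\Sigma,R)}nE(\tilde b-c^t\beta)^2 .$$
We prove lower bounds for $\mathcal R^-$ and upper bounds for $\mathcal R^+$, so they hold for every intermediate model.

## 3 The Estimation Method

### 3.1 A Fixed Working Covariance

Let $Z$ be the B-spline design matrix and $U=(X,Z)$. Write $\mathcal U$ for the column space of $U$, $q$ for its dimension, and $\Pi$ for the orthogonal projection onto it. The spline GEE estimator of $c^t\beta$ with working covariance $V\in\mathcal K$ is $n^{-1/2}a_V^tY$, where
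$$a_V=\sqrt n\,V^{-1}U(U^tV^{-1}U)^{-1}(c^t,0)^t .$$
We write $a_0$ for the working independence weights, obtained with $V=I$. Define
$$S(V,\Sigma)=\|a_V\|_\Sigma^2,\qquad S^*(\Sigma)=S(\Sigma,\Sigma).$$
Thus $S(V,\Sigma)$ is $n$ times the variance of the estimator, and $S^*(\Sigma)$ is the information bound given the design. In the notation of Huang *et al.* (2007, equation (19)), $S^*(\Sigma)=c^t\widehat I_n^{-1}c$. Under their conditions, $\widehat I_n$ is consistent for the semiparametric information.

### 3.2 Selection from a List

A *list* is a finite nonempty set $\mathcal V\subset\mathcal K$. Given $R$ and constants $\delta,\Lambda,\tau$, define $\hat b_{\mathcal V}$ as follows.

1. Put each cluster in a pilot set $\mathcal I$ independently with probability $\delta$. Let $\hat e_i$ be the residuals from least squares regression of $Y$ on $U$ within $\mathcal I$.
2. With $b_{V,i}=\sqrt n\,a_{V,i}1\{\sqrt n|a_{V,i}|\le\Lambda\}$, let $\hat V\in\mathcal V$ minimize
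$$\hat S(V)=\frac1{\delta n}\sum_{i\in\mathcal I}\min\{(b_{V,i}^t\hat e_i)^2,\ \tau R^2\}.$$
3. If $\sum_{i\in\mathcal I}U_i^tU_i\le2\delta U^tU$, fit the spline GEE with $\hat V$ to the other clusters. Otherwise use working independence on all clusters.

Write the result as $n^{-1/2}\hat a^tY$. Its sandwich variance estimate is $\hat s^2/n$, with $\hat s^2=\sum_i(\hat a_i^t\tilde e_i)^2$. Here $\tilde e_i$ are the least squares residuals within the clusters used in step 3.

## 4 Asymptotic Results

### 4.1 Assumptions for the Asymptotic Results

Let $h_n=\max_i\|\Pi_{ii}\|$ be the largest cluster leverage. The constants $m$ and $B\ge1$ below do not depend on $n$.

(C1) All $m_i\le m$, and the true and working covariances belong to $\mathcal K$.

(C2) $U$ has full column rank, $h_n\log n\to0$, and $B^{-1}\le\|a_0\|^2\le B$.

(C3) The absolute row sums of $\Pi$, and the absolute entries of $\sqrt n\,a_0$, are at most $B$.

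The next condition is used only in Section 5.1.

(C4) For every $\varepsilon>0$ there is $\nu>0$ such that, for large $n$ and every $V\in\mathcal K$, $\sqrt n|a_{V,i}|\ge\nu$ for all but $\varepsilon n$ clusters.

**Proposition 1.** *Assume (C1). Let $(X_i,T_i)$ be independent over $i$. Suppose, uniformly in $i,j$, that $X_{ij}$ is bounded, that $T_{ij}$ has a density on $[0,1]$ bounded away from zero and infinity, and that the eigenvalues of $E\operatorname{var}(X_{ij}\mid T_{ij})$ are bounded away from zero. Let the splines have fixed degree and equally spaced knots, with $K_n\log n/n\to0$. Then almost surely (C2) and (C3) hold for large $n$. So does (C4), if $X_{i1}$ has a uniformly bounded conditional density given $T_i$.*

No joint density within a cluster is needed, so cluster-level $T$ is covered. With $K_n\asymp n/(\log n)^2$ and a suitable $d_n$, the model $\mathcal P^+$ includes all $\theta$ in any given Hölder ball of exponent greater than $1/2$.

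### 4.2 Arbitrary Estimators and Tests

**Theorem 1.** *Assume (C1) and (C2). For every $\varepsilon>0$ there is $C=C(\varepsilon,m,\kappa,B)$ such that the following holds for $R\ge C$ and $n\ge n_0(\varepsilon,R)$. For every estimator $\tilde b$, possibly randomized, there is a list $\mathcal V$ with $\log|\mathcal V|\le Cn/R^2$ and*
$$\min_{V\in\mathcal V}S(V,\Sigma)\le\mathcal R_R^-(\tilde b,\Sigma)+\varepsilon\qquad\text{for all }\Sigma\in\mathcal K. \tag{2}$$

The estimator may be designed with full knowledge of $R$ and of any covariance model. The threshold $n_0$ does not depend on it. The content of the theorem is that $C$ is free of $R$, so that $n^{-1}\log|\mathcal V|$ can be made arbitrarily small.

The proof has two steps. Near each $\Sigma$ we find a distribution at which the bias of $\tilde b$ is almost stationary. There the linear part of $\tilde b$ gives a valid weight vector. We then show that this vector can be recovered from a bounded number of data sets, each carrying information of order at most $n/R^2$.

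The same reasoning applies to tests. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Assume (C1) and (C2), and fix $\alpha\in(0,1)$ and $t>0$. For every $\varepsilon>0$ there is $C$, free of $R$, such that the following holds for $R\ge C$ and $n\ge n_0(\varepsilon,R,\alpha,t)$. For every test $\varphi$ there is a list $\mathcal V$ with $\log|\mathcal V|\le Cn/R^2$ and the following property. If $\Sigma\in\mathcal K$ and $\varphi$ has level $\alpha$ for $c^t\beta=0$ in $\mathcal P^-(\Sigma,R)$, then*
$$\inf_{\mathcal P^-(\Sigma,R):\ \sqrt n\,c^t\beta=t}E\varphi\ \le\ \max_{V\in\mathcal V}\Phi\Big\{\Phi^{-1}(\alpha)+\frac t{S(V,\Sigma)^{1/2}}\Big\}+\varepsilon .$$

The maximum is the asymptotic power of the best GEE Wald test on the list.

### 4.3 The Selected Estimator

**Theorem 3.** *Assume (C1)–(C3). For every $\varepsilon>0$ there are positive $\eta,\delta,\Lambda,\tau$, depending only on $\varepsilon,r,m,\kappa,B$, such that the following hold for each fixed $R\ge1$, uniformly over lists with $\log|\mathcal V|\le\eta n/R^2$.*

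*(i) For large $n$ and all $\Sigma\in\mathcal K$,*
$$\mathcal R_R^+(\hat b_{\mathcal V},\Sigma)\le\min_{V\in\mathcal V}S(V,\Sigma)+\varepsilon .$$

*(ii) Uniformly over $\Sigma\in\mathcal K$ and $\mathcal P^+(\Sigma,R)$, $\sqrt n(\hat b_{\mathcal V}-c^t\beta)/\hat s\to N(0,1)$ in distribution, and $P\{\hat s^2\le\min_{V\in\mathcal V}S(V,\Sigma)+\varepsilon\}\to1$.*

### 4.4 The Minimax Bound and Attainment of the Information Bound

For a covariance model $\mathcal S_n$, define the deterministic quantity
$$\mathcal L_n(\eta)=\inf_{\log|\mathcal V|\le\eta n}\ \sup_{\Sigma\in\mathcal S_n}\ \min_{V\in\mathcal V}\frac{S(V,\Sigma)}{S^*(\Sigma)} .$$

**Corollary 1.** *Assume (C1)–(C3). For every covariance model and either choice of sign,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \inf_{\tilde b}\sup_{\Sigma\in\mathcal S_n}\frac{\mathcal R_R^\pm(\tilde b,\Sigma)}{S^*(\Sigma)}=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathcal L_n(\eta).$$

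Say that a sequence of sets has *entropy $o(n)$* if, for every fixed $\varepsilon>0$, the sets can be covered by $e^{o(n)}$ balls of radius $\varepsilon$.

**Corollary 2.** *Assume (C1)–(C3). For every covariance model, the following are equivalent.*

*(a) For each large $R$, some sequence of estimators satisfies $\limsup_n\sup_{\Sigma\in\mathcal S_n}\mathcal R_R^-(\tilde b,\Sigma)/S^*(\Sigma)\le1$.*

*(b) The sets $\{a_\Sigma:\Sigma\in\mathcal S_n\}$ have entropy $o(n)$ in the Euclidean norm.*

*(c) One sequence of estimators of the form in Section 3.2 satisfies $\limsup_n\sup_{\Sigma\in\mathcal S_n}\mathcal R_R^+(\hat b,\Sigma)/S^*(\Sigma)\le1$ for every large $R$.*

*They hold whenever $\mathcal S_n$ has entropy $o(n)$ in the metric $d(\Sigma,V)=(n^{-1}\sum_i\|\Sigma_i-V_i\|^2)^{1/2}$.*

We call the information bound *attainable* when these statements hold. For example, let the $\Sigma_i$ be uniformly Lipschitz, in the maximum norm, in a parameter from $[0,1]^{k_n}$. The bound is then attainable if $k_n=o(n)$, even when that parameter is not identifiable.

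### 4.5 Discussion

*Error distributions.* The converse uses the freedom left by moment restrictions. Its least favorable errors are bounded, slightly skewed, and large only rarely. It does not apply to a model that assumes Gaussian or symmetric errors. For fixed $R$, the constants in the exponents of Theorems 1 and 3 differ. This is why Corollary 1 takes the limit in $R$.

*The nonparametric part.* Theorems 1 and 2 allow any spline space satisfying (C2), including a small one. The corollaries use the same space in the model and in the benchmark $S^*$. They concern functions close to $\mathbb G_n$, and we do not claim the same minimax constant for a fixed Hölder ball.

*Uniformity.* Attainability is uniform over $\mathcal S_n$. Its failure is compatible with efficiency at each fixed variance function, as in Robinson (1987).

## 5 Examples

### 5.1 Unknown Cluster Variances

Let $\mathcal S_n=\{\operatorname{diag}(\sigma_iV_i^0):\sigma\in\mathcal F_n\}\subset\mathcal K$, where the $V_i^0\ge I$ are known and $\mathcal F_n\subset[1,\kappa]^n$ is arbitrary. With $m=1$ this is heteroscedastic regression.

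**Corollary 3.** *Under (C1)–(C4), the information bound is attainable if and only if $\mathcal F_n$ has entropy $o(n)$ in the norm $n^{-1/2}\|\cdot\|$.*

This is the entropy condition that characterizes uniform laws of large numbers (Vapnik & Chervonenkis, 1981).

Suppose $\sigma_i$ takes two fixed values. By Sauer's lemma and the Varshamov–Gilbert bound, the condition then says that the possible sets of high-variance clusters have VC dimension $o(n)$. For instance, let these sets be the half-spaces in $k_n$ auxiliary cluster-level covariates, whose $n$ values are in general position. The bound is attainable exactly when $k_n=o(n)$.

### 5.2 Unrelated Cluster Covariances

**Corollary 4.** *Assume (C1)–(C3). Draw $\Sigma\in\mathcal K$ with independent blocks, and put $\bar\Sigma=E\Sigma$ and $H=(E\Sigma^{-1})^{-1}$. Then $S^*(\Sigma)-S^*(H)\to0$ in probability. However, for every $\varepsilon>0$ there are $R,\eta>0$ such that, for large $n$, each estimator satisfies*
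$$\mathcal R_R^-(\tilde b,\Sigma)\ge S^*(\bar\Sigma)-\varepsilon$$
*outside an event of probability at most $e^{-\eta n}$.*

The information bound is thus governed by the harmonic mean of the covariances, while estimators are limited by the arithmetic mean. For pairs with a common variance and correlations $\pm\varrho$ of equal probability, $S^*(\bar\Sigma)/S^*(H)=1/(1-\varrho^2)$.

## 6 Concluding Remarks

In the setting of this paper, choosing a working covariance accounts for everything that can be gained in worst-case efficiency under moment restrictions. The limit is set by the number of distinct weight vectors among which the data can choose.

Several questions remain. The lists depend on the contrast $c$ and may be costly to search. We have not treated general links or growing cluster sizes. Nor have we found the exact minimax constant for a fixed tail bound $R$.

## Appendix

### A.1 Preliminary Lemmas

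In Sections A.1–A.6, $C$ denotes constants depending only on $m,\kappa,B$, unless stated otherwise. It suffices to prove each result with a constant multiple of $\varepsilon$ in place of $\varepsilon$.

Let $\mathcal A=\{a:\Pi a=a_0\}$. Every $a_V$ belongs to $\mathcal A$, and $a^t(X\beta+Z\gamma)=\sqrt n\,c^t\beta$ for $a\in\mathcal A$. Since $Va_V\in\mathcal U$,
$$\|a\|_V^2=\|a_V\|_V^2+\|a-a_V\|_V^2,\qquad a\in\mathcal A. \tag{A.1}$$
Hence $\|a_0\|^2\le\|a_V\|^2\le\kappa\|a_0\|^2$ and $B^{-1}\le S(V,\Sigma)\le\kappa^2B$.

The definition of $h_n$ gives $q\le mnh_n=o(n)$. It also gives
$$|x_i|^2\le h_n\|x\|^2\ \text{ if }x\in\mathcal U,\qquad \|\Pi x\|^2\le jh_n\|x\|^2\ \text{ if $x$ has at most $j$ nonzero blocks}. \tag{A.2}$$

The first lemma is a version of the classical complete class theorem for linear estimators (Olsen *et al.*, 1976).

**Lemma A.1.** *For each $a\in\mathcal A$ there is $V\in\mathcal K$ such that $S(V,\Sigma)\le\|a\|_\Sigma^2$ for all $\Sigma\in\mathcal K$.*

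*Proof.* The set $\mathcal W=\{\Sigma/\|a\|_\Sigma^2:\Sigma\in\mathcal K\}$ is a compact hyperplane section of a convex cone, so it is convex. Let $W^*$ maximize $S^*(W)$ over $\mathcal W$, and let $V\in\mathcal K$ be proportional to $W^*$. The derivative of $S^*$ at $W^*$ in direction $W-W^*$ is $a_V^t(W-W^*)a_V$. It is nonpositive for $W\in\mathcal W$. Therefore $a_V^tWa_V\le S^*(W^*)\le a^tW^*a=1$. ∎

The next lemma goes back to Motzkin & Wasow (1953).

**Lemma A.2.** *There is $D=D(m,\kappa)$ with the following property. In each dimension at most $m$, there are unit vectors $v_1,\dots,v_D$ such that every matrix $W$ with $I\le W\le\kappa I$ equals $\sum_k\pi_k(W)v_kv_k^t$, with all $\pi_k(W)\ge1/(2D)$.*

*Proof.* Take a $1/(8m\kappa)$-net of the sphere, repeating vectors so that $D$ is the same in all dimensions. Suppose that $I/2\le W'\le\kappa I$ and that $W'$ is outside the cone generated by the $v_kv_k^t$. Separation gives a symmetric $M$ with $\|M\|=1$, all $v_k^tMv_k\ge0$, and $\operatorname{tr}(MW')<0$.

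By the net property, $\lambda_{\min}(M)\ge-1/(4m\kappa)$. Thus $\lambda_{\max}(M)=1$ and $\operatorname{tr}(MW')\ge1/2-1/4$, a contradiction. Now take $W'=W-(2D)^{-1}\sum_kv_kv_k^t$. ∎

The $v_kv_k^t$ consequently span the symmetric matrices. Fix linear functionals $\ell_k$ with $M=\sum_k\ell_k(M)v_kv_k^t$ for every symmetric $M$.

The third lemma uses the interpolation argument of Meyers (1963).

**Lemma A.3.** *Under (C1)–(C3), there is $r_1>2$ such that, for all $V\in\mathcal K$ and $\Lambda>0$,*
$$\sum_i|a_{V,i}|^21\{\sqrt n|a_{V,i}|>\Lambda\}\le C\Lambda^{2-r_1}.$$

*Proof.* The vector $x=Va_V\in\mathcal U$ satisfies $x=a_0+Mx$, where $M=\Pi(I-V^{-1})$. The norm of $M$ is at most $1-1/\kappa$ on $\ell^2$ and at most $B\sqrt m$ on $\ell^\infty$. By the Riesz–Thorin theorem, it is at most $1-1/(2\kappa)$ on $\ell^{r_1}$ for some $r_1=r_1(m,\kappa,B)>2$. Hence $\|x\|_{r_1}\le2\kappa\|a_0\|_{r_1}$. Since $|a_{V,i}|\le|x_i|$, condition (C3) gives $n^{-1}\sum_i|\sqrt n\,a_{V,i}|^{r_1}\le C$, and the claim follows. ∎

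### A.2 A Least Favorable Family

Fix $\varepsilon\in(0,1/4]$, $L\ge1$ and $R\ge L$. Put $R_1=R/2$, and assume $R_1^2\ge\max(4m\kappa,2D)$.

Let $G$ be block diagonal, its $i$th block having the columns $v_1,\dots,v_D$ for dimension $m_i$. Put $G^+=G^t(GG^t)^{-1}$, and let $Q=I-G^+G$ be the orthogonal projection onto $\ker G$. These matrices are block diagonal with norms at most $C$. With $\varpi=\varepsilon/(8DR_1)$, define
$$\Omega=\{\omega=(\mu,z):\ \mu\in\mathcal U,\ \|\mu\|\le L,\ Gz=0,\ \max_i|z_i|\le\varpi\}.$$

For $\Sigma\in\mathcal K$ and $\omega\in\Omega$, put
$$w=G^+\mu+z,\qquad \pi_{ik}=\pi_k(\Sigma_i)+\ell_k(\mu_i\mu_i^t),\qquad u_{ik}=R_1w_{ik}/\pi_{ik}.$$
By (A.2), $\max_i|\mu_i|\le Lh_n^{1/2}\to0$. So for large $n$, uniformly in $\Sigma$ and $\omega$,
$$\pi_{ik}\ge1/(4D),\qquad \sum_k\pi_{ik}\le2m\kappa,\qquad |u_{ik}|\le\varepsilon. \tag{A.3}$$

Let $y_1,\dots,y_n$ be independent. The variable $y_i$ equals $(k,s)$, for $k\le D$ and $s=\pm1$, with probability
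$$\frac{\pi_{ik}(1+su_{ik})}{2R_1^2}=\frac{\pi_{ik}}{2R_1^2}+\frac{sw_{ik}}{2R_1}. \tag{A.4}$$
It equals $0$ with the remaining probability, which is at least $1/2$. Set $Y_i=sR_1v_k$ in the first case and $Y_i=0$ in the second.

Then $EY_i=(Gw)_i=\mu_i$ and $EY_iY_i^t=\Sigma_i+\mu_i\mu_i^t$. The law $P_{\Sigma,\omega}$ of $Y$ therefore belongs to $\mathcal P^-(\Sigma,R)$, with $\sqrt n\,c^t\beta=a_0^t\mu$. Its covariance is exactly $\Sigma$, and its support depends on neither $\Sigma$ nor $\omega$. We use the same symbol for the law of $y$.

For a real function $f$ of $y$, let $f_i(\cdot)=E(f\mid y_i=\cdot)$. By (A.4), the partial derivatives of $Ef$ in $w_{ik}$ and $\pi_{ik}$ are
$$g_{ik}=\frac{f_i(k,1)-f_i(k,-1)}{2R_1},\qquad g'_{ik}=\frac{f_i(k,1)+f_i(k,-1)-2f_i(0)}{2R_1^2}.$$

Define $\chi_{ik}=R_1(s-u_{ik})$ if $y_i=(k,s)$ for some $s$, and $\chi_{ik}=0$ otherwise. These variables are centered and orthogonal, with
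$$E\chi_{ik}^2=\pi_{ik}(1-u_{ik}^2),\qquad E(f\chi_{ik})=g_{ik}E\chi_{ik}^2 .$$
Bessel's inequality gives
$$\|g\|_\omega^2:=\sum_{i,k}\pi_{ik}(1-u_{ik}^2)g_{ik}^2\le\operatorname{var}f. \tag{A.5}$$
In particular, $\|g\|^2\le C\operatorname{var}f$. We also have $\|g'\|^2\le C\operatorname{var}f$, because
$$\operatorname{var}f\ge\sum_i\operatorname{var}f_i(y_i)\ge\frac12\sum_{i,k,s}P\{y_i=(k,s)\}\{f_i(k,s)-f_i(0)\}^2 .$$
The chain rule now gives the gradients of $Ef$ within $\mathcal U$ and $\ker G$:
$$\|\nabla_\mu Ef-\Pi G^{+t}g\|\le CL(h_n\operatorname{var}f)^{1/2},\qquad \nabla_zEf=Qg. \tag{A.6}$$

The next lemma is the central step. It combines the noise operator on the cube (O'Donnell, 2014) with Maurey's sampling argument (Pisier, 1981).

**Lemma A.4.** *Fix $f$ and $A\ge1$. The vectors $g$ arising from all pairs $(\Sigma,\omega)$ with $\operatorname{var}f\le A$ can be covered by $4\exp\{CAn/(\varepsilon R)^2\}$ balls of radius $2\varepsilon$.*

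*Proof.* Let $\xi_1,\dots,\xi_n$ be independent signs with mean $1/2$. Let $y\circ\xi$ replace each nonzero $y_i=(k,s)$ by $(k,s\xi_i)$. Write $y^{i,k,s}$ for $y$ with its $i$th entry set to $(k,s)$. Define
$$F_{ik}(y)=\frac1{2R_1}E_\xi\big[f\{(y\circ\xi)^{i,k,1}\}-f\{(y\circ\xi)^{i,k,-1}\}\big].$$
The map $F$ does not depend on $(\Sigma,\omega)$, and $F_{ik}$ does not depend on $y_i$.

Let $P'$ be the law (A.4) with $u_{ik}$ replaced by $2u_{ik}$. If $y\sim P'$, then $y\circ\xi\sim P_{\Sigma,\omega}$. Hence $E'F=g$.

For fixed $y$ with $y_i=(k,s)$, the covariance of $f(y\circ\xi)$ and $\xi_i$ is $\frac34sR_1F_{ik}(y)$. Since $\operatorname{var}\xi_i=3/4$, Bessel's inequality in $\xi$ gives
$$\frac34R_1^2\sum_{i,k}1\{y_i=(k,\pm1)\}F_{ik}(y)^2\le\operatorname{var}_\xi f(y\circ\xi).$$
Under $P'$, each indicator is independent of the corresponding $F_{ik}$ and has mean $\pi_{ik}/R_1^2$. Taking expectations yields $\frac34\sum_{i,k}\pi_{ik}E'F_{ik}^2\le A$. By (A.3), $E'\|F\|^2\le6DA$.

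Let $\bar F$ be the average of $F$ over $J=\lceil12DA/\varepsilon^2\rceil$ independent copies of $y$. By Chebyshev's inequality, the event $\mathcal H_g=\{\|\bar F-g\|\le\varepsilon\}$ has probability at least $1/2$ under $(P')^J$.

Let $P_0$ be the product law that gives probability $1/(2R_1^2)$ to every $(k,s)$. By (A.3), the chi-square divergence of each factor of $P'$ from that of $P_0$ is at most $C/R^2$. The Kullback–Leibler divergence of $(P')^J$ from $P_0^J$ is therefore at most $CJn/R^2$. Data processing gives
$$(P')^J(\mathcal H_g)\log\{1/P_0^J(\mathcal H_g)\}\le CJn/R^2+\log2 .$$
Thus $P_0^J(\mathcal H_g)\ge\frac14\exp(-2CJn/R^2)$.

Vectors $g$ more than $2\varepsilon$ apart have disjoint events $\mathcal H_g$. A maximal set of such vectors therefore has at most $4\exp(2CJn/R^2)$ members, and it provides the cover. ∎

For a set $\mathcal E$ of clusters, let $g^{\mathcal E}$ be $g$ with the blocks in $\mathcal E$ set to zero.

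**Lemma A.5.** *Fix $A\ge1$ and an integer $J_0$. Let $n$ be large, depending on $A,J_0,\varepsilon,L,R$. For every $f$ there is a list $\mathcal V$ with $\log|\mathcal V|\le CAn/(\varepsilon R)^2$ and the following property. If $\Sigma$, $\omega$ and $\mathcal E$ satisfy*
$$\operatorname{var}f\le A,\quad|\mathcal E|\le J_0,\quad\|\nabla_\mu Ef-a_0\|\le\varepsilon,\quad\sum_{i\notin\mathcal E}|\nabla_{z_i}Ef|^2\le\varepsilon^2, \tag{A.7}$$
*then $\min_{V\in\mathcal V}S(V,\Sigma)^{1/2}\le(1+\varepsilon)\|g^{\mathcal E}\|_\omega+C\varepsilon$.*

*Proof.* Put $x=G^{+t}g^{\mathcal E}$ and $a(g,\mathcal E)=a_0+(I-\Pi)x\in\mathcal A$. By (A.2), (A.6) and (A.7),
$$\|a(g,\mathcal E)-x\|=\|\Pi x-a_0\|\le\varepsilon+C(L+J_0^{1/2})(Ah_n)^{1/2}\le2\varepsilon .$$
Moreover, $G^tx=g^{\mathcal E}-Qg^{\mathcal E}$, where $\|Qg^{\mathcal E}\|\le\varepsilon$, and
$$\|x\|_\Sigma^2\le\sum_ix_i^t(\Sigma_i+\mu_i\mu_i^t)x_i=\sum_{i,k}\pi_{ik}(G^tx)_{ik}^2 .$$
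With (A.3), this gives $\|a(g,\mathcal E)\|_\Sigma\le(1+\varepsilon)\|g^{\mathcal E}\|_\omega+C\varepsilon$.

For fixed $\mathcal E$, the map $g\mapsto a(g,\mathcal E)$ is $C$-Lipschitz with values in $\mathcal A$. Replacing $g$ by the nearest center from Lemma A.4 thus adds at most $C\varepsilon$ to the bound. There are at most $(n+1)^{J_0}$ sets $\mathcal E$, and $4(n+1)^{J_0}\le e^{n/R^2}$ for large $n$. Applying Lemma A.1 to the vector obtained from each center and each $\mathcal E$ produces the list. ∎

### A.3 Proof of Theorem 1

The argument is a dimension-free form of the information inequality method of Hodges & Lehmann (1951), with a penalty in the spirit of Ekeland (1974).

If $\tilde b$ has infinite conditional second moment at a support point of the family in Section A.2, then its risk is infinite at every $\Sigma$. Otherwise put $f=\sqrt n\,E(\tilde b\mid Y)$. This averaging does not increase the risk. Take
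$$A=\kappa B,\qquad\lambda=\frac{\varepsilon^2}{8\sqrt A},\qquad L=\frac{5\sqrt A}{\varepsilon},\qquad J_0=\lceil L^2/\varpi^2\rceil .$$
Let $\mathcal V$ consist of $I$ and the list from Lemma A.5. Since $S(I,\Sigma)\le A$, we need only consider $\Sigma$ with $\mathcal R:=\mathcal R_R^-(\tilde b,\Sigma)\le A$.

For such $\Sigma$, every $\omega\in\Omega$ satisfies $\operatorname{var}f\le\mathcal R$ and $|Ef-a_0^t\mu|\le\sqrt A$. Choose $\omega$ to maximize
$$Ef-a_0^t\mu-\lambda\|\omega\|^2$$
over the compact set $\Omega$. Comparison with $\omega=0$ gives $\lambda\|\omega\|^2\le2\sqrt A$. Hence $\|\omega\|<L$ and $\|2\lambda\omega\|\le\varepsilon$.

The set $\mathcal E=\{i:|z_i|=\varpi\}$ has at most $J_0$ members. All other inequality constraints are inactive, so
$$\nabla_\mu Ef-a_0=2\lambda\mu,\qquad\nabla_{z_i}Ef=2\lambda z_i\quad(i\notin\mathcal E).$$
Thus (A.7) holds. Lemma A.5 and (A.5) give $\min_VS(V,\Sigma)^{1/2}\le(1+\varepsilon)\mathcal R^{1/2}+C\varepsilon$. It follows that $\min_VS(V,\Sigma)\le\mathcal R+C\varepsilon$. ∎

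### A.4 Proof of Theorem 2

Let $\phi$ be the standard normal density. Regard $\varphi$ as the rejection probability given $Y$. For a small $\varepsilon_1>0$, put
$$f_0=\varepsilon_1+(1-2\varepsilon_1)\varphi,\qquad\Gamma(\omega)=\Phi^{-1}(Ef_0).$$
Then $|\Gamma|\le\Gamma_1:=\Phi^{-1}(1-\varepsilon_1)$. Define the constants
$$\sigma_0=(\kappa^2B)^{-1/2},\qquad\nu_0=\sigma_0\phi(\Gamma_1)/2,\qquad\varepsilon_2=\varepsilon\nu_0/(1+\sqrt B),$$
$$\lambda=\min\{\varepsilon_2^2/(8\Gamma_1),\ \varepsilon_2/(2tB)\},\qquad L=(2\Gamma_1/\lambda)^{1/2}+t\sqrt B .$$
None of them depends on $R$ or $\Sigma$.

For a given $\Sigma$, let $\Gamma_0$ be the maximum of $\Gamma$ on $\Omega\cap\{a_0^t\mu=0\}$. Let $\Gamma_0+\Delta$ be its minimum on $\Omega\cap\{a_0^t\mu=t\}$. We construct one list, containing $I$, such that for every $\Sigma$
$$\Delta\le t/\min_VS(V,\Sigma)^{1/2}+Ct\varepsilon. \tag{A.8}$$
The level condition gives $\Gamma_0\le\Phi^{-1}(\alpha+\varepsilon_1)$, and $|f_0-\varphi|\le\varepsilon_1$. So (A.8) proves the theorem once $\varepsilon_1$ and $\varepsilon$ are small. Since $S\le\sigma_0^{-2}$, we may assume $\Delta\ge t\sigma_0$.

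*A nearly stationary point.* As in the mean value inequalities of Clarke & Ledyaev (1994), maximize
$$\Gamma(\omega)-(\Delta/t-\varepsilon_2)a_0^t\mu-\lambda\|\omega\|^2\quad\text{over }\Omega\cap\{0\le a_0^t\mu\le t\}.$$
At $(ta_0/\|a_0\|^2,0)$ the objective is at least $\Gamma_0+\varepsilon_2t-\lambda t^2B>\Gamma_0$. A maximizer $\omega$ therefore has $a_0^t\mu>0$ and $\lambda\|\omega\|^2\le2\Gamma_1$. In particular, $\|\omega\|<L$ and $\|2\lambda\omega\|\le\varepsilon_2$.

The first-order conditions give a number $\sigma\ge\Delta/t-\varepsilon_2\ge\sigma_0/2$ with
$$\nabla_\mu\Gamma=\sigma a_0+2\lambda\mu,\qquad\nabla_{z_i}\Gamma=2\lambda z_i\quad\text{if }|z_i|<\varpi .$$
Now $\nabla Ef_0=\phi(\Gamma)\nabla\Gamma$. By (A.5) and (A.6), $\nu_0\le\sigma\phi(\Gamma)\le C$. Round $\sigma\phi(\Gamma)$ up to a multiple $\nu$ of $\varepsilon_2$.

Let $g$ be the vector of Section A.2 for $f_0$, and put
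$$\mathcal E=\{i:|z_i|=\varpi\ \text{ or }\ |g_i|>\varepsilon_2^2/R\}.$$
Then $|\mathcal E|\le J_0:=\lceil L^2/\varpi^2+CR^2/\varepsilon_2^4\rceil$, and $f=f_0/\nu$ satisfies (A.7) with $A=\nu_0^{-2}$. Let $\mathcal V$ consist of $I$ and the lists from Lemma A.5 for the at most $C/\varepsilon_2$ possible values of $\nu$. This list has the required size and does not depend on $\Sigma$.

*A bound on the gradient.* Put $W=\sum_{i,k}g^{\mathcal E}_{ik}\chi_{ik}$ and $\varsigma=\|g^{\mathcal E}\|_\omega$. Then $EW^2=E(f_0W)=\varsigma^2$. The variable $W$ is a sum over clusters of independent centered terms, each bounded by $\varepsilon_2^2$.

For independent centered summands of total variance one, the $L^1$ Wasserstein distance of their sum from $N(0,1)$ is at most the sum of their third absolute moments (Goldstein, 2010). On an enlarged space there is therefore a standard normal $\zeta$ with $E|W-\varsigma\zeta|\le\varepsilon_2^2$.

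Since $0\le f_0\le1$ and $Ef_0=\Phi(\Gamma)$, the Neyman–Pearson lemma gives $E(f_0\zeta)\le\phi(\Gamma)$. Hence $\varsigma^2\le\varsigma\phi(\Gamma)+\varepsilon_2^2$, and so $\varsigma\le\phi(\Gamma)+\varepsilon_2$. Lemma A.5 now yields
$$\min_VS(V,\Sigma)^{1/2}\le(1+\varepsilon)\varsigma/\nu+C\varepsilon\le(1+\varepsilon)(1/\sigma+\varepsilon)+C\varepsilon\le t/\Delta+C\varepsilon .$$
Because $S\ge1/B$, this implies (A.8) for small $\varepsilon$. ∎

### A.5 Proof of Theorem 3

Write $EY=\mu+\rho$, with $\mu\in\mathcal U$, $a_0^t\mu=\sqrt n\,c^t\beta$ and $\|\rho\|\le d_n$. All bounds below are uniform over the lists and distributions in the theorem.

*Selection.* Define $\tilde S(V)$ as $\hat S(V)$, with $e_i$ in place of $\hat e_i$. By Lemma A.3, choose $\Lambda$ so that $n^{-1}\sum_ib_{V,i}^t\Sigma_ib_{V,i}$ is within $\varepsilon$ of $S(V,\Sigma)$. Truncating $(b_{V,i}^te_i)^2$ at $\tau R^2$ lowers its mean by at most $m\kappa\Lambda^r\tau^{1-r/2}$. Choose $\tau$ so that this is at most $\varepsilon$. Then $|E\tilde S(V)-S(V,\Sigma)|\le2\varepsilon$.

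The statistic $\tilde S(V)$ is an average of $n$ independent variables in $[0,\tau R^2/\delta]$, each with mean at most $\kappa\Lambda^2$. Bernstein's inequality gives
$$P\{|\tilde S(V)-E\tilde S(V)|>\varepsilon\}\le2\exp(-2\eta n/R^2)$$
for some $\eta>0$ free of $R$. A union bound covers the list.

Also $E\sum_{i\in\mathcal I}|\hat e_i-e_i|^2\le\kappa q+d_n^2=o(n)$. Since $x\mapsto\min(|x|,\tau^{1/2}R)$ is 1-Lipschitz,
$$\max_V|\hat S(V)^{1/2}-\tilde S(V)^{1/2}|\le\Lambda\Big(\frac1{\delta n}\sum_{i\in\mathcal I}|\hat e_i-e_i|^2\Big)^{1/2}=o_P(1).$$
Consequently $S(\hat V,\Sigma)\le\min_VS(V,\Sigma)+8\varepsilon$ with probability tending to one.

*The cost of the pilot.* The matrices $1\{i\in\mathcal I\}(U^tU)^{-1/2}U_i^tU_i(U^tU)^{-1/2}$ are independent and positive semidefinite. Their norms are at most $h_n$, and their means sum to $\delta I$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), the condition in step 3 fails with probability at most $q(e/4)^{\delta/h_n}\to0$.

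When the condition holds, $\sum_{i\in\mathcal I}U_i^t\hat V_i^{-1}U_i\le2\delta\kappa\,U^t\hat V^{-1}U$. For $\delta\le1/(4\kappa)$, it follows that $\hat a\in\mathcal A$ and
$$\|\hat a\|_{\hat V}^2\le\|a_{\hat V}\|_{\hat V}^2/(1-2\delta\kappa).$$
By (A.1), $\|\hat a-a_{\hat V}\|^2\le C\delta$. Fix $\delta$, before $\eta$, so that $\|\hat a\|_\Sigma^2\le S(\hat V,\Sigma)+\varepsilon$. When the condition fails, $\hat a=a_0$. In both cases $\|\hat a\|\le C$.

Given $\mathcal I$, the weights are independent of the errors of the clusters used in step 3. Since $\sqrt n(\hat b_{\mathcal V}-c^t\beta)=\hat a^te+\hat a^t\rho$, the risk is at most $E\|\hat a\|_\Sigma^2+Cd_n^2$. This proves (i).

*Normality.* Condition on the pilot, and suppose the condition in step 3 holds. Outside $\mathcal I$ we have $\hat a_i=\hat V_i^{-1}x_i$ for some $x\in\mathcal U$, and $\|x\|^2\le2\sum_{i\notin\mathcal I}|x_i|^2\le C$. By (A.2), $\max_i|\hat a_i|^2\le Ch_n$.

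Thus $\sum_iE|\hat a_i^te_i|^r\to0$. This Lyapunov condition gives both $\hat a^te/\|\hat a\|_\Sigma\to N(0,1)$ and $\sum_i(\hat a_i^te_i)^2-\|\hat a\|_\Sigma^2\to0$ in probability. The leverages outside the pilot are at most $2h_n$, so
$$E\sum_i|\hat a_i|^2|\tilde e_i-e_i|^2\le C(h_n+d_n^2)\to0 .$$
Hence $\hat s^2-\|\hat a\|_\Sigma^2\to0$ in probability, and (ii) follows. ∎

### A.6 Proofs of the Corollaries

*Corollary 1.* Let $M_R^\pm$ be the upper limit in $n$ on the left side, and let $\mathcal L(\eta)=\limsup_n\mathcal L_n(\eta)$. With the constants $C_\varepsilon$ and $\eta_\varepsilon$ of Theorems 1 and 3, for $R\ge C_\varepsilon$,
$$\mathcal L(C_\varepsilon/R^2)-B\varepsilon\le M_R^-\le M_R^+\le\mathcal L(\eta_\varepsilon/R^2)+B\varepsilon .$$
The function $\mathcal L$ is monotone and bounded. Let $R\to\infty$, and then $\varepsilon\to0$.

*Corollary 2.* By (A.1),
$$\|a_V-a_\Sigma\|^2\le S(V,\Sigma)-S^*(\Sigma)\le\kappa\|a_V-a_\Sigma\|^2 .$$
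Under (a), Theorem 1 therefore covers the optimal weights, for large $n$, by $\exp(C_\varepsilon n/R^2)$ balls of radius $(2\varepsilon)^{1/2}$. Since $R$ is arbitrarily large, (b) follows.

Under (b), for each integer $j$ there is a list of size $e^{o(n)}$ whose weights form a $1/j$-net of the optimal weights. Theorem 3, with $R=j$ and $\varepsilon=1/j$, gives $\mathcal R_j^+\le S^*+C/j$ on $\mathcal S_n$ for $n\ge n_j$. Let $j=j_n\to\infty$ slowly enough that $n\ge n_{j_n}$. Since $\mathcal R_R^+$ increases with $R$, (c) follows. Clearly (c) implies (a).

For the last assertion, $x=a_V-a_\Sigma$ is orthogonal to both $Va_V$ and $\Sigma a_\Sigma$. Thus $\|x\|^2\le x^t\Sigma x=x^t(\Sigma-V)a_V$. By Lemma A.3,
$$\|x\|^2\le\|(\Sigma-V)a_V\|^2\le\Lambda^2d(\Sigma,V)^2+C\Lambda^{2-r_1}.$$
So $\Sigma\mapsto a_\Sigma$ has a modulus of continuity free of $n$.

*Corollary 3.* Sufficiency follows from the last assertion of Corollary 2. For necessity, note that $x_\Sigma=\Sigma a_\Sigma$ lies in a bounded subset of $\mathcal U$, which has dimension $o(n)$. Under (b), the pairs $(a_\Sigma,x_\Sigma)$ therefore have entropy $o(n)$. We have
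$$(\Sigma-\Sigma')a_\Sigma=x_\Sigma-x_{\Sigma'}+\Sigma'(a_{\Sigma'}-a_\Sigma).$$
With $\varepsilon$ and $\nu$ as in (C4), it follows that
$$n^{-1}\|\sigma-\sigma'\|^2\le\kappa^2\varepsilon+\nu^{-2}\big(\|x_\Sigma-x_{\Sigma'}\|+\kappa\|a_\Sigma-a_{\Sigma'}\|\big)^2 .$$
Hence $\mathcal F_n$ has entropy $o(n)$.

*Corollary 4.* Put $x=Ha_H\in\mathcal U$ and $y=\Sigma^{-1}x$, so that $Ey=a_H$. By independence of the blocks and (A.2), $E\|\Pi(y-a_H)\|^2\le Ch_n$. Also, $x^t\Sigma^{-1}x$ has mean $S^*(H)$ and variance at most $Ch_n$. Since $y-\Pi(y-a_H)\in\mathcal A$, we get $S^*(\Sigma)\le S^*(H)+o_P(1)$. The reverse inequality follows from
$$S^*(H)^2=(a_\Sigma^tx)^2\le S^*(\Sigma)\,x^t\Sigma^{-1}x .$$

For fixed $V$, we have $S(V,\Sigma)\ge n^{-1}\sum_ib_{V,i}^t\Sigma_ib_{V,i}$. For large $\Lambda$, Lemma A.3 shows that the right side has mean at least $S^*(\bar\Sigma)-\varepsilon$. Hoeffding's inequality gives
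$$P\{S(V,\Sigma)<S^*(\bar\Sigma)-2\varepsilon\}\le e^{-2\eta n},$$
with $\eta>0$ free of $V$. Apply Theorem 1 with $R$ so large that $\log|\mathcal V|\le\eta n$, and take a union bound. ∎

### A.7 Proof of Proposition 1

Constants here depend on the bounds in the proposition and on $c$. All exceptional probabilities are summable in $n$, so the Borel–Cantelli lemma applies. The stability argument is standard; compare Huang (2003).

The matrix $(K_n/n)E(Z^tZ)$ is banded. Its eigenvalues are bounded away from zero and infinity by stability of the B-spline basis (de Boor, 2001). By Bernstein's inequality, each entry of $(K_n/n)Z^tZ$ is within any fixed $\varepsilon$ of its mean, except with probability $2\exp(-\eta_\varepsilon n/K_n)$. The eigenvalue bounds therefore extend to $(K_n/n)Z^tZ$.

The inverse of a positive definite banded matrix has entries that decay geometrically away from the diagonal, with constants determined by the bandwidth and the spectral bounds (Demko *et al.*, 1984). Hence the absolute row sums of $(Z^tZ)^{-1}$ and $\{E(Z^tZ)\}^{-1}$ are $O(K_n/n)$. The matrix $Z$ is nonnegative, with row sums one and column sums $O(n/K_n)$. So the projection $\Pi_Z$ onto its columns has bounded absolute row sums and entries $O(K_n/n)$. In particular, $\tilde X=(I-\Pi_Z)X$ has bounded entries.

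The matrix $W=X-Z\{E(Z^tZ)\}^{-1}E(Z^tX)$ also has bounded entries. Its blocks are independent, $E(Z^tW)=0$, and $E(W^tW)\ge C^{-1}nI$. Hoeffding's inequality gives $W^tW-E(W^tW)=o(n)$. Bernstein's inequality shows that the entries of $Z^tW$ are uniformly $o(n/K_n)$, whence $W^t\Pi_ZW=o(n)$. Thus
$$\tilde X^t\tilde X=W^tW-W^t\Pi_ZW\ge C^{-1}nI .$$
Now
$$\Pi=\Pi_Z+\tilde X(\tilde X^t\tilde X)^{-1}\tilde X^t,\qquad a_0=\sqrt n\,\tilde X(\tilde X^t\tilde X)^{-1}c .$$
These formulas give (C2) and (C3), with $h_n=O(K_n/n)$.

For (C4), write $x=\sqrt n\,Va_V=Xb+Z\gamma$. Then $\|x\|\le C\sqrt n$ and $c^tb=S^*(V)\ge1/B$. The bound on $\tilde X^t\tilde X$ gives $C^{-1}\le|b|\le C$ and $\|Z\gamma\|\le C\sqrt n$.

Condition on $T$, and fix $\varepsilon,\nu>0$. Since $X$ is bounded, the pairs $(b,Z\gamma)$ obeying these bounds have a net of size $e^{O(q)}=e^{o(n)}$, chosen without reference to $X$, that approximates each $x$ within $\nu(\varepsilon n/2)^{1/2}$.

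For the vector $x'$ of a net point, the events $|x'_{i1}|\le2\nu$ are independent. Each has probability at most $C\nu\le\varepsilon/4$, if $\nu$ is small. By Hoeffding's inequality and a union bound, at most $\varepsilon n/2$ of them occur for every net point, except with exponentially small probability. At most $\varepsilon n/2$ further indices have $|x_{i1}-x'_{i1}|>\nu$. All remaining clusters satisfy $\sqrt n|a_{V,i}|\ge|x_i|/\kappa\ge\nu/\kappa$, which proves (C4). ∎
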